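# How fast weight-shared Transformers collapse, and how much de-escalation stops them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tokens of a deep post-norm Transformer become alike at initialization. Yu and Zhang observed this in both BERT and ALBERT. They predicted that token diversity shrinks by the factor $1/(1+\alpha^2)$ per block, where $\alpha$ is the gain of attention, and proposed subtracting a fraction $\tau$ of the mean token as a remedy. Their analysis needs fresh weights in every layer, which excludes ALBERT and all looped models.

We determine the exact rate of collapse when $m$ complete blocks with Gaussian weights are applied in a loop. Each block has multi-head softmax attention, a ReLU feedforward network and two layer normalizations. The rate is given by one algebraic equation. It depends on the feedforward network, and it tends to the earlier prediction as $m\to\infty$. The upper bound holds for every input at finite width, up to a depth proportional to the width, and at all depths if a bias is present. For wide networks and long random sequences, we also prove that the remedy has an explicit sharp threshold. Below it, diversity decays exponentially. Above it, diversity stays bounded away from zero at every depth. For one shared block with unit gains, the rate is $4/9$ and the threshold is $1/3$.

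## 1. Introduction

Applying the same layers repeatedly makes a Transformer deeper without adding parameters. This is the design of ALBERT [17] and of recent looped language models [11]. Such models are meant to run for many iterations, so their behavior at large depth matters. One known failure is that all tokens of a sequence become the same, which ended an early training run reported in [11].

### 1.1 Token Similarity under Weight Sharing

Let the rows of $X\in\mathbb R^{n\times d}$ be the tokens, and let $\Pi=\mathbb 1\mathbb 1^T/n$. Following Yu and Zhang [26], the *token diversity* of $X$ is
$$\mathbf t_{div}(X)=\|(I-\Pi)X\|_F^2/\|X\|_F^2 ,$$
and its decay with depth is called *token similarity escalation* (TSE).

The first experiment in [26] shows TSE in BERT and in ALBERT. The theory there treats one step $X+\alpha PXW$ and averages over $W$ with $X$ fixed. When weights are shared, $X$ is a function of $W$ from the second pass onward, and this average is no longer available. The network is then a single nonlinear map, drawn once and iterated.

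We answer two questions for this map. How fast do the tokens collapse? How strong must the de-escalation step $X\mapsto(I-\tau\Pi)X$ of [26] be to stop them?

### 1.2 Related Works

Rank collapse was proved for pure attention in [9] and studied with residual connections in [20, 26]. Mean-field descriptions of full blocks appear in [6, 13]. Rigorous results for continuous-depth stochastic limits appear in [10, 16, 21], and [21] identifies an exponent that decides local clustering. The analyses of random networks in these works draw each layer independently.

For shared weights, Geshkovski, Letrouit, Polyanskiy and Rigollet [12] prove clustering for special parameter matrices and raise the general case as a problem. Li and Altafini [18] and Altafini [2] relate the dynamics to the power method, with the feedforward network left out. Blayney et al. [3] study cyclic fixed points of looped language models, and [19, 25] study how sharing changes the appropriate residual scaling. Zhu and Li [27] obtain the infinite-width limit for a fixed number of loops. We know of no earlier determination of the collapse rate or the de-escalation threshold for complete shared blocks.

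Several of our tools are borrowed. Conditioning a Gaussian matrix on earlier products is the technique of Bolthausen [4], and two-time covariances go back to [22]. The ReLU kernel is from [5]. Estimate (A.2) below is a form of the weight distribution condition [7, 15]. Counting changed ReLU gates follows [1], and grouping words by length follows Haagerup [14].

### 1.3 Contributions

- **The exact rate** (Theorem 2.4). Diversity decays by an explicit factor $\rho$ per loop, whatever the attention temperature and the number of heads. We prove the upper bound for every input at finite width, and a matching lower bound as the width grows.
- **Infinite depth at finite width.** With any positive bias scale, the bound holds at all depths, and the output converges to a fixed point that forgets the input. We assume no contraction and no smallness of the gains.
- **A sharp threshold** (Theorem 3.1). Starting from random tokens, de-escalation fails for $\tau<1-\rho^{1/(2m)}$ and succeeds at every depth for $\tau>1-\rho^{1/(2m)}$. This is a statement about the full nonlinear dynamics.

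### 1.4 Notation

Vectors are rows, except for the all-ones column $\mathbb 1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm.

A loop has $K=2m$ sublayers. The *phase* of a time $t$ is its residue modulo $K$, and $s\equiv t$ means that the phases agree. Subscripts of periodic quantities are read modulo $K$. The symbol $\sum^{s,t}$ denotes the sum over pairs $(s',t')$ with $0\le s'<s$, $0\le t'<t$ and $s'\equiv t'$.

Positive constants $c,C$ may change from line to line. They do not depend on the width or the depth.

## 2. Analysis of TSE in Weight-Shared Transformers

### 2.1 Transformer Architecture

We use the post-norm block of [26], with a gain and an optional bias in the feedforward network (FFN). Let $\phi$ be the ReLU. Let $\mathbf{LN}$ center each row and rescale it to norm $\sqrt d$. Block $j$ maps $X$ to $Y_4$ as follows.

0. Attention matrices: $P_r=\mathrm{softmax}\big(\sigma XW_{q,r}(XW_{k,r})^T/\sqrt d\big)$ for $r=1,\dots,h$.
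1. Attention plus residual: $Y_1=X+\alpha_j[P_1XW_{v,1}\ \cdots\ P_hXW_{v,h}]$.
2. Normalization: $Y_2=\mathbf{LN}(Y_1)$.
3. FFN plus residual: $Y_3=Y_2+\beta_j\phi(Y_2W_1)W_2+\gamma_j\mathbb 1b$.
4. Normalization: $Y_4=\mathbf{LN}(Y_3)$.

A *loop* applies blocks $1,\dots,m$ in order. Each block has its own weights, and every loop reuses them. The sharing pattern of ALBERT is $m=1$. We write $X_\ell$ for the output of $\ell$ loops.

**Assumption 2.1.** The numbers $n\ge2$, $m$, $h$, $\sigma\ge0$, $\alpha_j>0$, $\beta_j>0$, $\gamma_j\ge0$ and the ratio $q/d\ge1$ are fixed. All weights are independent centered Gaussians. Their variances are $1/d$ in $W_{q,r},W_{k,r},W_{v,r}\in\mathbb R^{d\times d/h}$, $2/d$ in $W_1\in\mathbb R^{d\times q}$, $1/q$ in $W_2\in\mathbb R^{q\times d}$, and $1$ in $b\in\mathbb R^d$. The input $X_0$ is layer-normalized and does not depend on the weights.

### 2.2 How Weight Sharing Drives TSE

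#### 2.2.1 An intuitive interpretation

Suppose that a unit token settles on a cycle $v_0,\dots,v_{K-1}$. Sublayer $k$ adds a vector $g_ke_k$ of length $g_k$ and then normalizes, so that
$$\nu_kv_{k+1}=v_k+g_ke_k .$$
Different sublayers have independent weights, so the $e_k$ should be orthonormal. Put $\lambda=\prod_k\nu_k$. Going once around the cycle from phase $k$ and taking the inner product with $e_k$ gives
$$(\lambda-1)\langle v_k,e_k\rangle=g_k,\qquad\text{hence}\qquad \nu_k^2=1+g_k^2\,\frac{\lambda+1}{\lambda-1}.\tag{1}$$

With fresh weights we would have $\nu_k^2=1+g_k^2$. The extra factor arises because the token already contains the earlier outputs of the same sublayer.

The difference of two nearby tokens accumulates in the same way, but only through the FFN, since attention and the bias add almost the same vector to both. The collapse rate should therefore be a ratio of two growth factors.

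#### 2.2.2 A theoretical analysis

**Definition 2.2.** For a nonzero $a\in[0,\infty)^K$, the *growth factor* $\Lambda(a)$ is the unique $\lambda>1$ with
$$\lambda^2=\prod_{k=0}^{K-1}\Big(1+a_k^2\,\frac{\lambda+1}{\lambda-1}\Big).\tag{2}$$
Put
$$g=\Big(\alpha_1,\sqrt{\beta_1^2+\gamma_1^2},\dots,\alpha_m,\sqrt{\beta_m^2+\gamma_m^2}\Big),\qquad a^\perp=(0,\beta_1,\dots,0,\beta_m).$$
The *collapse rate* is
$$\rho=\big(\Lambda(a^\perp)/\Lambda(g)\big)^2 .$$

The left side of (2) increases in $\lambda$, and the right side decreases from $+\infty$. Thus $\Lambda$ is well defined, continuous and strictly increasing in each gain. In particular, $0<\rho<1$.

The same factor governs the linear recursion for covariances between two times.

**Lemma 2.3.** Let $\Psi(s,t)=1+\sum^{s,t}a_{s'}^2\Psi(s',t')$ for $s,t\ge0$. Then
$$\frac{\Lambda(a)^{2\ell}}{K\ell+1}\le\Psi(K\ell,K\ell)\le\Lambda(a)^{2\ell}.$$
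The lower bound remains true if the recursion holds with $\ge$, and the upper bound remains true if it holds with $\le$.

Our first main result is the following.

**Theorem 2.4.** Let Assumption 2.1 hold and let $0<\varepsilon<\min(\rho,1-\rho)$. There are constants $c,C,d_0>0$, independent of the input, with these properties.

(i) If $d\ge d_0$, then with probability at least $1-\varepsilon$,
$$\mathbf t_{div}(X_\ell)\le C(\rho+\varepsilon)^\ell\qquad\text{for all }\ell\le cd .$$

(ii) Suppose also that some $\gamma_j>0$. Then with probability at least $1-\varepsilon$, this bound holds for **all** $\ell\ge0$, and $X_\ell$ converges to a fixed point of the loop with identical rows. Any two inputs have the same limit with probability at least $1-2\varepsilon$.

(iii) Suppose that two input tokens have squared cosine at most $1-\delta$, for a fixed $\delta>0$. Then for every $\ell$,
$$\mathbb P\big(\mathbf t_{div}(X_\ell)\ge c\delta(\rho-\varepsilon)^\ell\big)\to1\qquad\text{as }d\to\infty .$$

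By (iii), no smaller number can replace $\rho$ in (i) or (ii).

The proofs are in Appendix A and proceed as follows. First, the weights act almost isometrically on everything that the network computes in its first $cd$ steps. Second, the smallest correlation with a reference token, taken over all later pairs of times, rises to nearly one. This produces the cycle in (1). Third, token differences contract near the cycle at the predicted rate.

To reach infinite depth, we split $\mathbb R^d$ into boundedly many subspaces, each small enough for the first step to apply. This turns a bound along trajectories into a bound in operator norm.

### 2.3 Other Steps Do Impact TSE

It is argued in [26] that the FFN has no effect on TSE. With shared weights it changes the rate, and the effect fades as the loop gets longer.

**Corollary 2.5.** Let all $\gamma_j=0$.

(i) If $m=1$ and $\alpha=1$, then
$$\rho=\left(\frac{2(1+\beta)}{3+\sqrt{1+8\beta^2}}\right)^2 .$$
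This tends to $1/4$ as $\beta\to0$, equals $4/9$ at $\beta=1$, and tends to $1/2$ as $\beta\to\infty$.

(ii) If all blocks have gains $\alpha,\beta$, then the rate per block $\rho^{1/m}$ tends to $1/(1+\alpha^2)$ as $m\to\infty$.

*Proof.* Equation (2) gives $\Lambda(0,\beta)=1+\beta$. For the gains $(1,\beta)$ it reduces to $(\lambda-1)(\lambda-2)=2\beta^2$. This proves (i).

In (ii), both growth factors tend to infinity, so $(\lambda+1)/(\lambda-1)\to1$. Hence $\Lambda(g)^{2/m}\to(1+\alpha^2)(1+\beta^2)$ and $\Lambda(a^\perp)^{2/m}\to1+\beta^2$. ∎

### 2.4 Discussion

Two causes of TSE are named in [26]: attention matrices are stochastic, and they have a large spectral gap. Our proof separates their roles. Stochasticity, together with the ReLU, brings every input close to the cycle, and no gap is needed for this. Near the cycle the softmax matrices have almost equal rows, and this sets the exponent.

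Without a bias, the cycle is only marginally stable against a common displacement of all tokens. This is why part (i) stops at depth $cd$. We do not know whether part (ii) holds without a bias.

## 3. Mitigation of TSE in Weight-Shared Transformers

### 3.1 A Sharp De-escalation Threshold

We insert the de-escalation step of [26] by replacing Step 4 with
$$Y_4=\mathbf{LN}\big((I-\tau\Pi)Y_3\big),\qquad \tau\in[0,1].$$
The choice of $\tau$ was left to experiment in [26]. For Gaussian inputs, as used in the initialization experiments there, the critical value is
$$\tau_c=1-\rho^{1/(2m)} .$$

**Theorem 3.1.** Let Assumption 2.1 hold, and let $X_0$ be the layer normalization of a standard Gaussian matrix. There are numbers $\mathbf t_\ell=\mathbf t_\ell(\tau)$, independent of $\sigma$ and $h$, such that
$$\lim_{n\to\infty}\limsup_{d\to\infty}\mathbb P\big(|\mathbf t_{div}(X_\ell)-\mathbf t_\ell|>\varepsilon\big)=0$$
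for all $\ell$ and all $\varepsilon>0$. They satisfy the following dichotomy.

(i) If $\tau<\tau_c$, then $\displaystyle\lim_{\ell\to\infty}\mathbf t_\ell^{1/\ell}=\frac{\rho}{(1-\tau)^{2m}}<1$.

(ii) If $\tau>\tau_c$, then $\displaystyle\inf_{\ell\ge0}\mathbf t_\ell>0$.

The proof is in Appendix B.

### 3.2 Discussion

Take $\alpha=1$ and no bias. Corollary 2.5 gives the following values.

| Model | Rate per block | Threshold $\tau_c$ |
|---|---|---|
| one shared block, $\beta\to0$ | $1/4$ | $1/2$ |
| one shared block, $\beta=1$ | $4/9$ | $1/3$ |
| $m\to\infty$, any fixed $\beta$ | $1/2$ | $1-1/\sqrt2\approx0.293$ |

A strength calibrated from the rate for independent layers can therefore fail under sharing. For example, $\tau=0.3$ succeeds for long loops and fails for one shared block with unit gains. The gap is largest when the FFN is weak.

## 4. Conclusion

In a weight-shared post-norm Transformer, each sublayer reinforces its own earlier outputs. Equation (2) accounts for this exactly, and it determines both the collapse rate and the amount of de-escalation needed to prevent collapse.

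Our results concern Gaussian initialization and the ReLU, and they do not address training. The lower bound in Theorem 2.4 and the dichotomy in Theorem 3.1 take the width to infinity before the depth. Their fixed-width versions remain open, as does the case $\tau=\tau_c$.

## Appendix A. Proofs of Results in Section 2

### A.1 Proof of Lemma 2.3

The statements with inequalities follow from the case of equality by induction. Let $\lambda=\Lambda(a)$, and define
$$N_0=1,\qquad N_{k+1}^2=N_k^2\Big(1+a_k^2\frac{\lambda+1}{\lambda-1}\Big),\qquad w_k=\frac{a_kN_k}{\lambda-1}.$$
Then $N_K=\lambda$ and $(\lambda^2-1)w_k^2=N_{k+1}^2-N_k^2$. So $w\in\mathbb R^K$ is a unit vector.

Let $\mathbf e_k$ be the coordinate vectors, and put $F_k(u)=u+a_k\|u\|\mathbf e_k$. Set $w^0=w$ and $w^{t+1}=F_t(w^t)$. By induction, $w^k=(\lambda w_0,\dots,\lambda w_{k-1},w_k,\dots,w_{K-1})$, and this vector has norm $N_k$. Hence $w^{t+K}=\lambda w^t$.

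*Upper bound.* We have $w^t=w+\sum_{s<t}a_s\|w^s\|\mathbf e_s$ with $w\ge0$. Moreover, $w^s$ and $w^t$ are parallel when $s\equiv t$. Therefore $\langle w^s,w^t\rangle$ satisfies the recursion with $\ge$, and so it dominates $\Psi(s,t)$.

*Lower bound.* In noncommuting letters $S_0,\dots,S_{K-1}$, let
$$p_t=(1+a_{t-1}S_{t-1})\cdots(1+a_0S_0)=1+\sum_{s<t}a_sS_sp_s .$$
The second expression shows that $\Psi(s,t)$ is the inner product of the coefficient vectors of $p_s$ and $p_t$.

Embed $\mathbb R^K$ in a sum of $K$ infinite-dimensional separable Hilbert spaces, with $\mathbf e_k$ in the $k$-th summand. Realize $S_k$ as an isometry of the whole space into that summand, chosen so that $S_kw^k=N_k\mathbf e_k$. Then $p_tw=w^t$.

Distinct words of equal length send $w$ to orthogonal unit vectors. Grouping words by length and applying Cauchy–Schwarz gives $\|w^t\|^2\le(t+1)\Psi(t,t)$. ∎

### A.2 Technical Lemmas

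Divide all tokens by $\sqrt d$, so that they are unit vectors and
$$\mathbf t_{div}=\frac1{2n^2}\sum_{i,j=1}^n\|x_i-x_j\|^2 .$$
Count sublayers by $t=0,1,\dots$, with attention at even times. Add a *reference token* $x_0^t$. It starts at an independent uniformly random centered unit vector, and it passes through the same network as a sequence of length one. All tokens obey
$$x_i^{t+1}=\frac{x_i^t+g_tz_i^t}{\nu_i^t},\qquad N_i^tx_i^t=x_i^0+\sum_{s<t}g_sN_i^sz_i^s,\tag{A.1}$$
where $\nu_i^t=\|x_i^t+g_tz_i^t\|$ and $N_i^t=\prod_{s<t}\nu_i^s$.

To describe the *outputs* $z_i^t$, let $H$ be the $d\times d$ centering matrix. At even times,
$$z_i=\mathcal A\big((P_1X)_i,\dots,(P_hX)_i\big),\qquad \mathcal A(u_1,\dots,u_h)=[u_1W_{v,1}\ \cdots\ u_hW_{v,h}]H ,$$
and we define the matrix $J$ by $yJ=\mathcal A(y,\dots,y)$. At odd times,
$$g_tz_i=\beta\,\phi(x_iW_1)W_2H+\gamma\, bH/\sqrt d .$$
A *gate* is a diagonal $q\times q$ matrix $D$ with entries in $[0,1]$. We put $J(D)=W_1DW_2H$. The gate $D(x)$ indicates the positive entries of $xW_1$.

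The ReLU kernel [5] is
$$\kappa(p)=\frac1\pi\Big(\sqrt{1-p^2}+(\pi-\arccos p)\,p\Big),\qquad \kappa'(p)=1-\frac{\arccos p}{\pi}.$$
It is increasing, convex and 1-Lipschitz on $[-1,1]$, and its Taylor coefficients are nonnegative. Also $\kappa(0)=1/\pi$, $\kappa(1)=1$, and
$$\kappa(p)-p=\frac1\pi\int_p^1\arccos u\,du\ge c(1-p)^{3/2}.$$
For odd $t$, put $\kappa_t=(\beta^2\kappa+\gamma^2)/g_t^2\ge\kappa$. For even $t$, put $\kappa_t(p)=p$.

A *computation* is a sequence of products of a vector with a weight matrix. The order of the matrices is fixed in advance. Each vector may depend on the earlier products, the biases and the initial tokens. A vector submitted to an attention sublayer is multiplied by all of its matrices.

Let $V_k$ be the span of the vectors submitted to the attention matrices, or to $W_1$, at phase $k$. For even $k$, let $Z_k=\mathcal A(V_k^h)$. For odd $k$, let $Z_k$ be spanned by $bH$ and the centered products with $W_2$. Let $Z_{in}$ be the span of the initial tokens.

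**Lemma A.1.** (a) For each $\eta>0$ there is $c>0$ such that a computation with at most $cd$ products is *$\eta$-regular* with probability at least $1-Ce^{-cd}$. This means that the following hold.

- **(R1)** Unit vectors in two different spaces among $Z_{in},Z_0,\dots,Z_{K-1}$ have inner product at most $\eta$ in absolute value. Also $|\langle x_0^0,x_i^0\rangle|\le\eta$ for $i\ge1$.
- **(R2)** For even $k$ and $u_r,u'_r$ in the unit ball of $V_k$, the number $\langle\mathcal A(u),\mathcal A(u')\rangle$ is within $\eta$ of $\frac1h\sum_r\langle u_r,u_r'\rangle$.
- **(R3)** For odd $k$ and unit vectors $x,x'$ with computed outputs $z,z'$, the number $\langle z,z'\rangle$ is within $\eta$ of $\kappa_k(\langle x,x'\rangle)$.
- **(R4)** For odd $k$, let $v,y\in V_k$ be unit vectors, and let $v$ have computed output $e$. Let the gate $D$ differ from $D(v)$ in at most $\omega q$ entries. If $yW_1D$ lies in the span of the vectors submitted to $W_2$, then
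$$\|yJ(D)\|\le1+o(1),\qquad|\langle yJ(D),e\rangle|\le|\langle y,v\rangle|+o(1),$$
where $o(1)$ tends to zero with $\eta+\omega$.
- **(R5)** All weight matrices have operator norm at most $C$. For odd $k$, a unit $v\in V_k$, and any $x\in\mathbb R^d$ with $\|x-v\|\le\theta\le1$, the gates $D(x)$ and $D(v)$ differ in at most $(C\sqrt\theta+\eta)q$ entries.

(b) Let $\Gamma(p)$ be the norm of a logit form $\sigma\sqrt d\langle uW_{q,r},u'W_{k,r}\rangle$ on the span of the first $p\le d$ vectors submitted to its sublayer. Then $\mathbb P(\Gamma(p)>C\sqrt p)\le Ce^{-p}$, with $C$ independent of $n$.

*Proof.* We use two standard facts.

- The singular values of a standard Gaussian $p\times N$ matrix, $p\le N$, lie within $\sqrt p+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [8].
- On a class of sets of VC dimension $p$, the empirical measure of $N$ independent samples has uniform error at most $C\sqrt{p/N}+u$ with probability at least $1-e^{-2Nu^2}$. This is [24, Theorem 8.3.23] combined with the bounded differences inequality.

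For each weight matrix, apply Gram–Schmidt to the submitted vectors as they arrive. When a vector is linearly dependent on the earlier ones, use a new orthogonal direction instead. Given the past, the matrices are still independent Gaussians on the orthogonal complements of the directions already used. So each new direction gives a Gaussian row independent of the past. In these adaptive bases, the weight matrices are therefore independent Gaussian matrices, and they are independent of the biases and the initial tokens. We may pad each of them to $p=\lfloor cd\rfloor$ rows.

If $G$ is standard Gaussian, $G'$ is independent of it, and both have $p$ rows, then conditioning on $G'$ shows that $\|GG'^T\|_2\le C\sqrt p\,\|G'\|_2$ with probability at least $1-2e^{-p}$. This proves (b).

The same bounds show that $\mathcal A$ and $\sqrt{q/d}\,W_2$ preserve inner products on the submitted spaces, in the normalization of (R2), up to $C\sqrt c$. They also show that the ranges of these maps and the bias vectors are orthogonal up to $C\sqrt c$, both to each other and to $Z_{in}$. Before centering they are also nearly orthogonal to the constant vector, so $H$ changes them by $O(\sqrt c)$. With concentration on the sphere for $x_0^0$, this gives (R1) and (R2).

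In the adaptive basis, the columns of $\sqrt{d/2}\,W_1$ are independent standard Gaussian vectors $w_1,\dots,w_q\in\mathbb R^p$. Consider the sets $\{w:|\langle w,y\rangle|>u\}$ and their intersections with two half-spaces. They have VC dimension $O(p)$ [23], so their empirical measures are correct up to $C\sqrt c$.

Integrate over $u\in[0,S]$, where $S\ge1$. For unit $y$, the average of $\min(\langle w_i,y\rangle^2,S^2)$, with or without the two half-space indicators, is then correct up to $CS^2\sqrt c$. The untruncated average without indicators is correct up to $C\sqrt c$, by the singular value bound. So truncation removes at most $CS^2\sqrt c+Ce^{-S^2/4}$. Choose $S$ large and then $c$ small, and polarize in $y$. It follows that
$$\frac2q\sum_i\mathbf 1\{\langle w_i,x\rangle>0,\ \langle w_i,x'\rangle>0\}\,\langle w_i,y\rangle\langle w_i,y'\rangle\tag{A.2}$$
is as close to its mean as we wish, uniformly over unit vectors.

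For $y=x$ and $y'=x'$, the mean is $\kappa(\langle x,x'\rangle)$, which gives (R3). For $x=x'=v$, the mean is $\langle y,y'\rangle$, which gives (R4) when $D=D(v)$. Any $\omega q$ terms contribute at most $S^2(\omega+C\sqrt c)+Ce^{-S^2/4}$ to the average of $\langle w_i,y\rangle^2$, for every $S\ge1$. This gives (R4) in general.

The norm bounds in (R5) follow from the first standard fact. If entry $i$ of the two gates differs, then either $|\langle w_i,v\rangle|\le\sqrt\theta$, or entry $i$ of $\sqrt{d/2}\,(x-v)W_1$ is at least $\sqrt\theta$ in absolute value. The VC bound allows at most $(\sqrt\theta+\eta)q$ indices of the first kind. The operator norm allows at most $C\theta q$ of the second. ∎

The next lemma is deterministic. It produces the cycle of Section 2.2.1.

**Lemma A.2.** Let unit vectors $x_i^t$, with indices $i$ in a finite set containing $0$, obey (A.1) for $t\le L$. Assume the following.

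(a) $\|z_i^t\|^2\le1+\eta$, and $|\langle z_i^s,z_j^t\rangle|\le\eta$ for $s\not\equiv t$. For $s\equiv t$,
$$\langle z_i^s,z_0^t\rangle\ge\kappa_t\big(\min_j\langle x_j^s,x_0^t\rangle\big)-\eta .$$

(b) $\sum_{s<t}N_i^s\le BN_i^t$.

(c) $\langle x_i^s,x_0^t\rangle\ge-B\eta$ for $s\equiv t$.

There are $c,C$, depending only on $B$ and the gains, for which the following holds. Let $\theta$ be small, $\eta\le c\theta^3$, and $T=K\lceil C\theta^{-1}\log(1/\theta)\rceil$. For any multiple $t_0$ of $K$ in $[T,L-K]$, define the *cycle*
$$(v_k,e_k,\nu_k)=(x_0^{t_0+k},z_0^{t_0+k},\nu_0^{t_0+k}),\qquad 0\le k<K .$$
Then for all $i$ and all $T\le t\le L$,
$$\|x_i^t-v_t\|\le\theta,\qquad\|z_i^t-e_t\|+|\nu_i^t-\nu_t|\le C\theta .$$
Moreover, as $\theta\to0$, we have $\prod_k\nu_k=\Lambda(g)+o(1)$, and each $v_k$ is within $o(1)$ of the span of the $e_j$.

*Proof.* By (b), the sums $\sum_{s<t}N_i^s$ grow by a factor of at least $1+1/B$ per step. Hence $N_i^s/N_i^t\le Ce^{-c(t-s)}$ for $s\le t$. Also $c\le\nu_i^t\le C$.

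Suppose that for some $p\in[0,1]$ and some time $T'$,
$$\langle x_i^s,x_0^t\rangle\ge p-B\eta\qquad\text{for all $i$ and all }s\equiv t\text{ in }[T',L].\tag{A.3}$$
By (c), this holds for $p=0$ and $T'=0$. We show that $p$ improves after $R+2$ further steps.

Take $s\equiv t$, both at least $T'+R$. Write $x,z,\nu$ for the quantities of token $i$ at time $s$, and $x',z',\nu'$ for those of token $0$ at time $t$. Expand $x$ by (A.1), starting from time $T'$. The coefficients are positive with bounded sum, and the coefficient of $x_i^{T'}$ is at most $Ce^{-cR}$. Let $A$ be the total coefficient of the outputs whose phase is that of $s$. Define $A'$ likewise for $x'$. With $\xi=C(\eta+e^{-cR})$, assumption (a) gives
$$\langle x,z\rangle\le A+\xi,\qquad\langle x',z'\rangle\le A'+\xi,$$
$$\langle x,z'\rangle\ge pA-\xi,\qquad\langle z,x'\rangle\ge pA'-\xi,\qquad\langle z,z'\rangle\ge\kappa_t(p)-\xi .$$
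Therefore
$$\nu\nu'\le\tfrac12(\nu^2+\nu'^2)\le1+g_t(A+A')+g_t^2+C\xi,$$
$$\nu\nu'\langle x_i^{s+1},x_0^{t+1}\rangle\ge\langle x,x'\rangle+pg_t(A+A')+g_t^2\kappa_t(p)-C\xi .$$
Subtract $p$ times the first inequality from the second. The terms $A$ and $A'$, which carry the dependence on the past, cancel:
$$\nu\nu'\big(\langle x_i^{s+1},x_0^{t+1}\rangle-p\big)\ge\langle x,x'\rangle-p+g_t^2\big(\kappa_t(p)-p\big)-C\xi .$$

Apply this at an FFN step, and again at the following attention step. From time $T'+R+2$ onward, all the correlations in (A.3) are then at least $p+c(1-p)^{3/2}-C\xi$.

Take $R=\lceil C\log(1/\theta)\rceil$. While $1-p\ge\theta^2/2$, the error is at most half of the gain. Halving $1-p$ then takes $O((1-p)^{-1/2})$ rounds. After $O(1/\theta)$ rounds, all these correlations are at least $1-\theta^2/2$. This proves the bound on $x_i^t-v_t$. Assumption (a) gives $\|z_i^t-e_t\|^2\le\theta^2+4\eta$, and the bound on $\nu_i^t$ follows.

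Finally, the $e_k$ are orthonormal up to $o(1)$, and $\nu_kv_{k+1}=v_k+g_ke_k+O(\theta)$ cyclically. Let $\lambda=\prod_k\nu_k$. Going around the cycle gives
$$(\lambda-1)v_k=g_ke_k+\sum_{j\ne k}c_je_j+O(\theta)$$
with bounded $c_j$. Hence $(\lambda-1)\langle v_k,e_k\rangle=g_k+o(1)$. The lower bound on $\langle x,z'\rangle$ above shows that $\langle v_k,e_k\rangle\ge-\xi$, so $\lambda-1\ge c$. This proves the claim about the span. It also shows that (1) holds up to $o(1)$, and multiplying over $k$ gives $\lambda=\Lambda(g)+o(1)$. ∎

The *run* up to time $L$ is the computation that evaluates all $n+1$ tokens and their outputs, and also evaluates every FFN at $\pm x_0^0$. It uses $O(L)$ products. Normalization of a zero vector may be defined arbitrarily, since the next proof shows that it does not occur in a regular run.

**Lemma A.3.** For small $\eta$, an $\eta$-regular run satisfies the assumptions of Lemma A.2, with $B$ depending only on the gains.

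*Proof.* Assumption (a) follows from (R1)–(R3), because the rows of an attention matrix are probability vectors.

For (b), let $\Omega$ be the sum of the $2m$ FFN outputs at $\pm x_0^0$. Convexity gives $\kappa(p)+\kappa(-p)\ge2/\pi$. So $\langle z_i^s,\Omega\rangle\ge1/2$ for odd $s$. The attention outputs and the initial tokens have inner product $O(\eta)$ with $\Omega$. Testing (A.1) against $\Omega$ gives
$$CN_i^t\ge c\sum_{s<t,\ s\text{ odd}}N_i^s-C\eta\sum_{s<t}N_i^s .$$
We have $N_i^{s+1}\le CN_i^s$, and $N_i^0\le2N_i^1$ by (R1). So for $t\ge2$ the odd terms make up a fixed fraction of the whole sum. This proves (b).

For (c), note that by (b) the coefficients in the expansion (A.1) of $x_i^t$ sum to at most a constant $B_1\ge1$. It suffices to show that the initial vector and the outputs of any token have inner product at least $-\eta'$ with those of token $0$, where $\eta'=(2B_1+1)\eta$.

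By (R1), (R3) and $\kappa\ge0$, all these inner products are at least $-2\eta$, except possibly $\langle z_i^s,z_0^t\rangle$ with $s\equiv t$ even. For those we use induction on $s+t$.

If $s=0$ or $t=0$, then $\langle x_j^s,x_0^t\rangle\ge-2B_1\eta$ for all $j$, and (a) gives the claim. Otherwise the induction hypothesis gives $\langle x_j^{s-1},x_0^{t-1}\rangle\ge-B_1^2\eta'$. Since $\kappa(0)=1/\pi$, it follows that $\langle z_j^{s-1},z_0^{t-1}\rangle\ge1/4$. These two outputs have coefficients at least $c$ in $x_j^s$ and $x_0^t$. Thus $\langle x_j^s,x_0^t\rangle\ge c-B_1^2\eta'\ge0$, and (a) completes the induction. ∎

Given a cycle, let $Q_k$ be the orthogonal projection onto $v_k^\perp$. Call a gate at phase $k$ *$\omega$-admissible* if it differs from $D(v_k)$ in at most $\omega q$ entries. Put $a^\parallel=(\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$. For $a\in\{a^\perp,a^\parallel\}$, define
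$$M_t=\nu_t^{-1}(I+a_tJ_t)Q_{t+1},$$
where $J_t=J$ at even times and $J_t=J(D_t)$ at odd times. The gates $D_t$ may change from loop to loop.

**Lemma A.4.** Let $\mu>\Lambda(a)/\Lambda(g)$. There are $\omega,C>0$ with the following property. Consider an $\eta$-regular computation containing a run, and a cycle from Lemma A.2 with $\theta\le\omega$. Let $t_1$ be a multiple of $K$. For $t_1\le t<t_2$, suppose that $y^t\in V_t$ and
$$|\langle y^t,v_t\rangle|\le\omega\|y^t\|,\qquad\|y^{t+1}-y^tM_t\|\le\omega\|y^t\| .$$
At odd times, suppose that $D_t$ is $\omega$-admissible and that $y^tW_1D_t$ lies in the span of the vectors submitted to $W_2$. Then
$$\|y^t\|\le C\mu^{(t-t_1)/K}\|y^{t_1}\|\qquad\text{for }t_1\le t\le t_2 .$$

*Proof.* Here $o(1)$ refers to $\omega\to0$. Let $E_k=Z_k\cap e_k^\perp$ and $E=\sum_kE_k$. Define $\pi(y)\in[0,\infty)^{K+1}$ as follows. For $k<K$, its $k$-th entry is the norm of the projection of $y$ onto $E_k$. Its last entry is the distance from $y$ to $E$. By (R1), $\|\pi(y)\|=(1+o(1))\|y\|$.

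By (R2) or (R4), the vector $y^tJ_t$ has norm at most $(1+o(1))\|y^t\|$ and lies within $o(1)\|y^t\|$ of $E_t$. So adding $a_ty^tJ_t$ raises the entry of the current phase by at most $(a_t+o(1))\|y^t\|$. It raises each other entry by $o(1)\|y^t\|$.

By Lemma A.2 and (R1), $v_{t+1}$ is within $o(1)$ of a unit vector orthogonal to $E$. So the projection $Q_{t+1}$ raises each entry by at most $o(1)\|y^t\|$.

Let $F=F_{K-1}\circ\dots\circ F_0$, with the maps of Section A.1 now acting on $[0,\infty)^{K+1}$. This map is monotone, homogeneous and Lipschitz, and it leaves the last entry unchanged. Over one loop we obtain, entry by entry,
$$\Lambda(g)\,\pi(y^{t+K})\le F(\pi(y^t))+o(1)\|y^t\| .$$

Choose $\lambda'$ with $\Lambda(a)<\lambda'<\mu\Lambda(g)$. There is a strictly positive $w$ with $F(w)\le\lambda'w$. To find it, take the vector of Section A.1 for slightly larger, strictly positive gains, and append a small positive last entry. For small $\omega$, the inequality $\pi(y^t)\le uw$ then implies $\pi(y^{t+K})\le\mu uw$. Iterating proves the lemma, since an incomplete loop costs only a constant factor. ∎

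### A.3 Proof of Theorem 2.4

**Part (i).** Put $\mu=\sqrt{\rho+\varepsilon}<1$, and take $\omega$ from Lemma A.4 for $a=a^\perp$. Let $\theta$ be small, and take $\eta$ and $T$ from Lemma A.2.

Let $\Gamma_t$ be the largest norm of a logit form of sublayer $t$ on the span of the current tokens. By Lemma A.1, outside an event of probability $Ce^{-T}+Ce^{-cd}$, the run up to a time $L\asymp d$ is $\eta$-regular and
$$\Gamma_t\le C\sqrt t\qquad\text{for }T\le t\le L .$$
The exceptional probability is below $\varepsilon/2$ when $\theta$ is small and $d$ is large. Take the cycle at $t_0=T$.

Let $\Delta_t$ be the diameter of $\{x_1^t,\dots,x_n^t\}$. Fix $i,j\ge1$, and put $y^t=x_i^t-x_j^t$ for $t\ge T$. Since $y^t$ is orthogonal to $x_i^t+x_j^t$, we have $|\langle y^t,v_t\rangle|\le\theta\|y^t\|$.

At odd times,
$$\phi(x_i^tW_1)-\phi(x_j^tW_1)=y^tW_1D_t ,$$
where the entries of $D_t$ are secant slopes of $\phi$. This gate agrees with $D(v_t)$ wherever both $D(x_i^t)$ and $D(x_j^t)$ do. By (R5), it is $\omega$-admissible for small $\theta$.

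At even times, the difference between rows $i$ and $j$ of a logit matrix has oscillation at most $\Gamma_t\Delta_t\|y^t\|$. Differentiating the softmax shows that the $\ell^1$ distance between the two attention rows is at most this oscillation. Both rows sum to one, so
$$\|z_i^t-z_j^t\|\le C\Gamma_t\Delta_t^2\|y^t\| .$$

Within distance $C\theta$ of $\nu_tv_{t+1}$, the map $u\mapsto u/\|u\|$ has derivative $Q_{t+1}/\nu_t+O(\theta)$. Combining these facts, and setting $\Gamma_t=0$ at odd times, gives
$$\|y^{t+1}-y^tM_t\|\le C(\theta+\Gamma_t\Delta_t^2)\|y^t\| .\tag{A.4}$$

As long as the factor on the right has been at most $\omega$, Lemma A.4 gives $\Delta_t\le C\theta\mu^{(t-T)/K}$. This in turn gives $\Gamma_t\Delta_t^2\le C\sqrt T\,\theta^2$, with $C$ independent of $\theta$. Since $T=O(\theta^{-1}\log(1/\theta))$, the factor stays below $\omega$ when $\theta$ is small. By induction, the bound on $\Delta_t$ holds up to time $L$. The first $T$ steps are absorbed in the constant. This proves (i).

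**Part (ii).** Now $\Lambda(a^\parallel)<\Lambda(g)$. Take the cycle at $t_0=K\lfloor\sqrt d\rfloor$. The run up to time $t_0+K$ uses $o(d)$ products. So for each fixed $\theta$ and $\eta$, Lemma A.2 and (R5) apply to it with probability tending to one.

*Step 1: a bound in operator norm.* Let $a\in\{a^\perp,a^\parallel\}$ and $\mu_1>\Lambda(a)/\Lambda(g)$. We claim that for every large $R$ there is $\omega'>0$ such that, with probability tending to one,
$$\|Q_0M_0M_1\cdots M_{KR-1}\|_2\le\tfrac12\mu_1^R\qquad\text{for all $\omega'$-admissible gates.}\tag{A.5}$$

Choose $\mu_2$ strictly between $\Lambda(a)/\Lambda(g)$ and $\mu_1$. Take $\omega$ from Lemma A.4 for $\mu_2$. Then fix suitable $\theta$ and $\eta$, and take $c$ from Lemma A.1. None of these depends on $R$.

Split the $d$ coordinates into $O(R)$ groups of size at most $c'd/R$, where $c'$ is a small constant. Fix one group. Also fix, for each odd $t<KR$, a set of at most $\omega'q$ entries of $D(v_t)$ to be flipped, where $\omega'\le\omega$.

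Perform the run, and then push each coordinate vector of the group through the product in (A.5). This is a computation with at most $cd$ products. If it is regular, then by linearity Lemma A.4 applies to every vector supported on the group. So the product, restricted to those vectors, has norm at most $C\mu_2^R$.

There are at most $(e/\omega')^{KR\omega'q}$ choices of flipped sets. This is below $e^{cd/2}$ for small $\omega'$. A union bound over the groups and the flipped sets therefore bounds the full norm by $C\sqrt R\,\mu_2^R$. This is at most $\frac12\mu_1^R$ for large $R$. The product is affine in each gate entry, so convexity of the norm extends the bound to fractional gates. This proves (A.5).

*Step 2: a trapping region.* Fix $R$ and $\omega'$ so that (A.5) holds both for $(a,\mu_1)=(a^\perp,\mu)$ and for $(a,\mu_1)=(a^\parallel,1)$. Let $f$ be the loop map for a sequence of length one. Let $\mathcal B$ be the set of centered unit vectors within a small fixed distance $\theta'$ of $v_0$.

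We have $\|f(v_0)-v_0\|\to0$ in probability. By the norm bounds in (R5), orbits starting in $\mathcal B$ therefore stay within $C_R\theta'$ of the cycle for $R$ loops. Their secant gates are $\omega'$-admissible when $\theta'$ is small.

The derivation of (A.4) used only closeness to the cycle and (R5). It therefore applies to any two such orbits, with $a=a^\parallel$ and no softmax term. By (A.5), the Lipschitz constant of $f^R$ on $\mathcal B$ is at most $\frac12+C_R\theta'\le\frac23$.

Since $\|f^R(v_0)-v_0\|\to0$ in probability, $f^R$ maps $\mathcal B$ into the concentric cap of radius $3\theta'/4$. It has a unique fixed point $v_*$ in $\mathcal B$, and $\|v_*-v_0\|\to0$ in probability. The point $f(v_*)$ also lies in $\mathcal B$ and is fixed by $f^R$. Hence $f(v_*)=v_*$.

Now take any $n$ tokens with $x_1\in\mathcal B$ and diameter $\Delta\le1/d$. On all of $\mathbb R^d$, the logit forms have norm at most $C\sqrt d$. So during the next $R$ loops, the softmax term in (A.4) is at most $C_Rd^{-3/2}$, and the diameter stays below $C_R\Delta$. By (A.5), for small $\theta'$ and large $d$, the diameter after $R$ loops is at most $\mu^R\Delta$. The first token ends within $C_R\Delta$ of $f^R(x_1)$, and hence in $\mathcal B$.

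This set of configurations is thus invariant under $R$ loops. On the event of part (i), up to probability $o(1)$, the actual tokens belong to it at time $t_0$. The bound of part (i) therefore continues for all time. Since $f^R$ is a contraction and the errors $C_R\Delta$ tend to zero, the tokens at the ends of loops converge to $v_*$.

The vector $v_*$ is also the limit of the reference token, which does not depend on the input. Using one reference token for two inputs proves the last assertion.

**Part (iii).** Call the two tokens $1$ and $2$. Fix a small $\theta$, depending on $\varepsilon$, and the corresponding $T$.

A run of fixed length is $\eta_d$-regular with probability tending to one, for some sequence $\eta_d\to0$. Its inner products are bounded, and its normalizers lie in $[c,C]$. By compactness, it suffices to prove the bound, with $2c$ in place of $c$, for every limit of the inner products of such runs. In a limit, (R1) and (R3) are exact, and the conclusions of Lemma A.2 hold.

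Let $\Sigma_{ij}(s,t)$ be the limit of $\langle x_i^s,x_j^t\rangle$, for $i,j\in\{1,2\}$. By (A.1),
$$N_i^sN_j^t\,\Sigma_{ij}(s,t)=\Sigma_{ij}(0,0)+\mathcal E_{ij}(s,t)+\sum\nolimits^{s,t}_{s'\text{ odd}}g_{s'}^2N_i^{s'}N_j^{t'}\,\kappa_{s'}\big(\Sigma_{ij}(s',t')\big),$$
where $\mathcal E$ is the Gram matrix of the accumulated attention outputs.

Define $\tilde\Sigma$ by the same recursion, with the same $N$ and $\mathcal E$, after lowering the initial entry $\Sigma_{11}(0,0)$ from $1$ to $1-\delta$. The initial $2\times2$ matrix remains positive semidefinite. Induction on time gives three properties:

- $\tilde\Sigma=\Sigma$ outside the $(1,1)$ block.
- $\tilde\Sigma_{11}\le\Sigma_{11}$ entry by entry, because $\kappa$ is increasing.
- $\tilde\Sigma$ is positive semidefinite, by the Schur product theorem and the nonnegative Taylor coefficients of $\kappa$.

These properties also keep all entries in $[-1,1]$, so the recursion is well defined.

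Put $Y=\Sigma_{11}-\tilde\Sigma_{11}\ge0$. Positive semidefiniteness gives
$$2-2\Sigma_{12}(t,t)\ge Y(t,t),$$
and the left side is the squared distance between the two tokens.

Represent $\tilde\Sigma$ by vectors $\tilde x_i^t$, and let $s\equiv t$ be at least $T$. The vectors $\tilde x_1^s$ and $\tilde x_1^t$ have norm at most one. Each has inner product at least $1-2\theta^2$ with the unit vector $\tilde x_2^t$. Hence $\tilde\Sigma_{11}(s,t)\ge1-4\theta$.

Subtract the two recursions and use the convexity of $\kappa$. The array $\hat Y(s,t)=N_1^sN_1^tY(s,t)$ satisfies
$$\hat Y(s,t)\ge\delta+\kappa'(1-4\theta)\sum\nolimits^{s,t}_{s',t'\ge T}(a^\perp_{s'})^2\,\hat Y(s',t').$$
Lemma 2.3, applied from time $T$, gives
$$\hat Y(K\ell,K\ell)\ge c_\theta\,\delta\,\frac{(\Lambda(a^\perp)-o(1))^{2\ell}}{K\ell+1},$$
where $o(1)$ refers to $\theta\to0$. Lemma A.2 gives $N_1^{K\ell}\le C_\theta(\Lambda(g)+o(1))^\ell$. Dividing and taking $\theta$ small proves (iii). ∎

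## Appendix B. Proof of Theorem 3.1

In this appendix, constants do not depend on $n$.

### B.1 The Limiting Recursion

In the limit, a token has a common part $u^t$ and a private part $y^t$. Put $U(s,t)=\langle u^s,u^t\rangle$ and $Y(s,t)=\langle y^s,y^t\rangle$. Let $\chi_t=1$ for even $t$ and $\chi_t=1-\tau$ for odd $t$. Starting from $u^0=0$ and $\|y^0\|=1$, the two parts evolve by
$$\bar\nu_tu^{t+1}=\chi_t(u^t+g_t\bar z^t),\qquad\bar\nu_ty^{t+1}=y^t+g_t\zeta^t ,\tag{B.1}$$
where $\bar\nu_t$ enforces $\|u^{t+1}\|^2+\|y^{t+1}\|^2=1$.

Outputs of different phases are orthogonal, all $\zeta^t$ are orthogonal to $y^0$, and $\zeta^t=0$ for even $t$. For $s\equiv t$,
$$\langle\bar z^s,\bar z^t\rangle=\kappa_t(U(s,t)),$$
and if $t$ is also odd,
$$\langle\zeta^s,\zeta^t\rangle=\kappa_t\big(U(s,t)+Y(s,t)\big)-\kappa_t\big(U(s,t)\big).$$
These kernels are positive semidefinite by the Schur product theorem. By induction, all these inner products are nonnegative, $Y>0$, and $\bar\nu_t>0$. We define $\mathbf t_\ell=Y(K\ell,K\ell)$.

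*Convergence for $\sigma=0$.* Attention is now uniform. Fix $n$ and let $d\to\infty$. The initial Gram matrix tends to the identity. By (R1)–(R3), each new inner product among tokens and outputs is, up to a vanishing error, a function of the earlier ones. This function respects permutations of the tokens, and it is continuous as long as the normalizers are positive.

So $\langle x_i^s,x_j^t\rangle$ tends in probability to a deterministic limit $U_n(s,t)+Y_n(s,t)\mathbf 1\{i=j\}$, and all tokens have the same limiting normalizer.

Split each token and each output into its average over $i$ and its deviation from that average. By symmetry, averages and deviations are orthogonal in the limit. For the tokens, their kernels are $U_n+Y_n/n$ and $(1-1/n)Y_n$, and the same formulas apply to the outputs. Attention outputs have no deviation. De-escalation multiplies averages by $1-\tau$ and leaves deviations unchanged.

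The inner products therefore follow (B.1) up to errors $O(1/n)$. Since $\bar\nu_t>0$, induction on $t$ shows that the normalizers are positive for large $n$, and that $U_n\to U$ and $Y_n\to Y$.

*Convergence for $\sigma>0$.* Let $\hat x_i^t$ be the tokens of the network with $\sigma=0$ and the same weights. They are independent of all query and key matrices. We show by induction on $t$ that
$$\max_i\|x_i^t-\hat x_i^t\|\le C_t/\sqrt n\tag{B.2}$$
with probability tending to one in the iterated limit.

The FFN, the de-escalation step and the normalization are Lipschitz in the maximum row norm near $\hat X$. So only attention needs an argument.

Let $\hat P$ be the softmax matrix of one head, at temperature parameter $\sigma$, evaluated at $\hat X$. Condition on $\hat X$ and on the query matrix. The logits in one row are then Gaussian. As $d\to\infty$, their differences tend in law to those of $n$ independent Gaussians $\xi_j$ of variance $\sigma^2Y_n(t,t)/h\le2\sigma^2$.

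By a fourth moment bound, the averages of $e^{\xi_j}$ and $e^{2\xi_j}$ are within $1/2$ of their means outside probability $O(n^{-2})$. A union bound gives $\sum_j\hat P_{ij}^2\le C/n$ for all rows and all heads.

Apply Lemma A.1(b) to the computation that evaluates both networks. The logit forms have norm at most $C\sqrt{n(t+1)}$ on the span of their tokens. By (B.2), the logits of $P$ and $\hat P$ differ by at most a constant depending on $t$. Hence $\sum_jP_{ij}^2\le C_t'/n$.

Finally, $\|(I-\Pi)\hat X\|_2^2\to Y_n(t,t)\le2$ as $d\to\infty$. Therefore
$$\|(PX)_i-(\Pi\hat X)_i\|\le\max_j\|x_j-\hat x_j\|+\Big(\sum_jP_{ij}^2\Big)^{1/2}\|(I-\Pi)\hat X\|_2\le\frac{C_t''}{\sqrt n}.$$
This proves (B.2) at time $t+1$, and with it the convergence statement of the theorem.

### B.2 The Dichotomy

If $\tau=1$, the common part vanishes after each block, so $\mathbf t_\ell=1$. Assume from now on that $\tau<1$, and put $\rho_\tau=\rho/(1-\tau)^{2m}$. Then $\rho_\tau<1$ for $\tau<\tau_c$, and $\rho_\tau>1$ for $\tau>\tau_c$.

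Let $N_t=\prod_{s<t}\bar\nu_s$ and $\tilde N_t=\prod_{s<t}(\bar\nu_s/\chi_s)$. Unrolling (B.1) gives
$$\tilde N_s\tilde N_tU(s,t)=\sum\nolimits^{s,t}g_{s'}^2\tilde N_{s'}\tilde N_{t'}\,\kappa_{s'}(U(s',t')),\tag{B.3}$$
$$N_sN_tY(s,t)=1+\sum\nolimits^{s,t}(a_{s'}^\perp)^2N_{s'}N_{t'}\,\big[\kappa(U+Y)-\kappa(U)\big](s',t').\tag{B.4}$$

*A global upper bound.* Since $\kappa(U+Y)-\kappa(U)\le Y$, Lemma 2.3 and (B.4) give
$$N_{K\ell}^2\,\mathbf t_\ell\le\Lambda(a^\perp)^{2\ell}.$$
In (B.3), the term $s'=t'=1$ is a positive constant, and $\kappa_{s'}(U)\ge U\ge0$ in every other term. Lemma 2.3, applied from time $K$, gives for $\ell\ge1$
$$\tilde N_{K\ell}^2\ge\tilde N_{K\ell}^2\,U(K\ell,K\ell)\ge c\Lambda(g)^{2\ell}/\ell .$$
Since $N_{K\ell}=(1-\tau)^{m\ell}\tilde N_{K\ell}$, we conclude that
$$\mathbf t_\ell\le C\ell\rho_\tau^\ell .\tag{B.5}$$

*A lower bound while diversity is small.* We claim that for each $\varepsilon\in(0,\rho_\tau)$ there are $\eta,c_1\in(0,1)$ with the following property. If $\mathbf t_\ell\le\eta$ for all $\ell_0\le\ell\le\ell_1$, then
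$$\mathbf t_\ell\ge c_1(\rho_\tau-\varepsilon)^{\ell-\ell_0}\,\mathbf t_{\ell_0}\qquad\text{for }\ell_0\le\ell\le\ell_1 .\tag{B.6}$$

Nonnegativity of the inner products gives $1-\tau\le\bar\nu_t\le C$. Also $\|\zeta^t\|\le\|y^t\|$. Hence
$$c\le Y(t+1,t+1)/Y(t,t)\le C .\tag{B.7}$$
In particular, $\|u^t\|^2\ge1-C\eta$ for $K\ell_0\le t\le K\ell_1$.

On this interval, put $x_0^t=u^t/\|u^t\|$ and $z_0^t=\bar z^t/\|u^t\|$. With time counted from $K\ell_0$, these vectors obey (A.1), and
$$\nu_0^t=(1+O(\eta))\,\bar\nu_t/\chi_t .$$
They satisfy assumption (a) of Lemma A.2 with $C\eta$ in place of $\eta$. They satisfy (c) because $U\ge0$. They satisfy (b) because $\langle x_0^t,z_0^t\rangle\ge0$ and $\|z_0^t\|\ge1$, so that $(\nu_0^t)^2\ge1+g_t^2$.

Choose a small $\theta$, and then $\eta$ and $T$ as in that lemma. Put $t_1=K\ell_0+T$. Up to time $t_1+K$, the claim follows from (B.7). For later times in the interval, Lemma A.2 gives two facts as $\theta\to0$:

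- $U(s,t)\ge1-o(1)$ whenever $s\equiv t$ and $s,t\ge t_1$.
- In each loop, $N_t$ grows by the factor $(1-\tau)^m\Lambda(g)+o(1)$.

In (B.4), drop the terms in which exactly one of $s',t'$ is below $t_1$. By convexity of $\kappa$ and the first fact, the array $\hat Y(s,t)=N_sN_tY(s,t)$ satisfies
$$\hat Y(s,t)\ge\hat Y(t_1,t_1)+(1-o(1))\sum\nolimits^{s,t}_{s',t'\ge t_1}(a^\perp_{s'})^2\,\hat Y(s',t')$$
for $t_1\le s,t\le K\ell_1$. Apply Lemma 2.3 from time $t_1$, and divide by $N_{K\ell}^2$ using the second fact. For small $\theta$, this proves (B.6).

*Conclusion.* Let $\tau<\tau_c$. By (B.5), $\mathbf t_\ell\to0$, so (B.6) applies from some $\ell_0$ onward, for every $\varepsilon$. Together, (B.5) and (B.6) give $\mathbf t_\ell^{1/\ell}\to\rho_\tau$.

Let $\tau>\tau_c$, and choose $\varepsilon$ with $\rho_\tau-\varepsilon>1$. Since $\mathbf t_0=1$, (B.7) shows that every maximal interval on which $\mathbf t_\ell\le\eta$ begins with a value at least $c\eta$. By (B.6), $\mathbf t_\ell\ge c_1c\eta$ throughout that interval. Outside these intervals, $\mathbf t_\ell>\eta$. Hence $\inf_\ell\mathbf t_\ell>0$. ∎
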